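\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}

\title{On strong semismoothness* in the mean, degenerate constraints, and a randomized Newton method}
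\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal cone mapping of a metrically subregular system $g(x)\in D$ need not be semismooth*, and the semismooth Newton method can cycle on a smooth convex program with a Slater point. We show that the missing estimate holds on average. Let the second derivative of $g$ be Lipschitz continuous. If $D$ is polyhedral, convex or not, metric subregularity alone implies that the mean defect of semismoothness* in a ball of radius $t$ is $O(t^2)$. Both the rate and the use of the $L^1$ mean are optimal. For every closed semialgebraic $D$, we obtain the rate $O(t^{1+\gamma})$, with some $\gamma>0$ and in the $L^{1/3}$ mean, for the metric projection at short proximal normals. For second-order cone and semidefinite constraints with a strictly complementary multiplier, $\gamma=1$. In this case and in the polyhedral case, Newton's method with a randomly shifted linearization point converges locally R-quadratically, almost surely. This needs a regularity condition which, for convex $D$, involves only the graphical derivative.
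\end{abstract}

\section{Introduction}

Much of the stability theory and of the numerical analysis of constrained problems concerns the {\em normal cone mapping} $x\rightrightarrows N_\Gamma(x)$ of a feasible set
\[
\Gamma=\{x\mid g(x)\in D\}.
\]
Its {\em graphical derivative} is known for all $C^2$-cone reducible sets $D$ under no other qualification condition than metric subregularity \cite{GM}. For convex polyhedral $D$, Benko \cite{Be} traced such computations to a property of the multiplier mapping, its {\em fuzzy inner calmness*}.

Newton methods need more than a derivative at the solution. They linearize at a nearby point, and the resulting model has to pass close to the solution. This requirement is {\em semismoothness} \cite{QS} or, for set-valued mappings, {\em semismoothness*} \cite{GO21,GO24}. Quadratic convergence rests on the {\em strong} form of the property, in which the error at distance $t$ is $O(t^2)$.

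Here the available assumptions are much more restrictive. In \cite[Section 5]{Be}, semismoothness* of $N_\Gamma$ is derived from directional non-degeneracy; see \cite{BM} for related calculus. For the projection onto $\Gamma$, semismoothness is known under the constant rank condition \cite{PR}, and strong semismoothness is known for non-degenerate semidefinite constraints \cite{MSZ}. If $\Gamma$ is convex and semialgebraic, the projection is semismooth of some positive order \cite{BDL}, but this order can be arbitrarily small \cite{CMS}. Fast methods for degenerate problems therefore usually modify the Newton system or the multipliers, see \cite{IS,DFL}.

We ask what remains true under metric subregularity alone. Pointwise semismoothness* does not, even for two convex $C^\infty$ inequalities with a Slater point (Example \ref{ex:fail}). Our main finding is that the strong form of the property survives after averaging over the point of linearization. Let $g$ be of class $C^{2,\alpha}$, $0<\alpha\le1$, and let the system be metrically subregular. We stress that $g$ need not be analytic or semialgebraic, so $\Gamma$ may have infinitely many faces near the reference point.

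Section 2 introduces semismoothness* in the mean and provides two tools from semialgebraic geometry.

In Section 3, $D$ is a finite union of convex polyhedra, which covers nonlinear programs as well as complementarity constraints. Theorem \ref{thm:poly} shows that the mean defect is $O(t^{1+\alpha})$, the same order as for a $C^{2,\alpha}$ manifold. It also covers parameter-dependent constraints, provided the subregularity is uniform in the parameter, and, under one further condition, solution-dependent constraints.

In Section 4, $D$ is any closed semialgebraic set, and we study the projection at short proximal normals. Theorem \ref{thm:tame} shows that the second-order expansion of $\dist(\cdot,\Gamma)^2$ can be differentiated twice in the $L^{1/3}$ mean, with no loss of order. Thus the directional derivative at one point determines most of the nearby Jacobians up to a small error. The mean defect is $O(t^{1+\gamma})$ for some $\gamma>0$. One can take $\gamma=\alpha$ for polyhedral $D$ and, under strict complementarity, for second-order cone and semidefinite constraints.

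In Section 5, we deduce that the semismooth Newton method with a random shift converges locally with R-order $1+\gamma$, almost surely. We assume an error bound and almost everywhere nonsingularity of the linearized problem. The Jacobians of the original problem need not have bounded inverses.

Let us name the ideas that we borrow. The treatment of multipliers in Step 2 of the proof of Theorem \ref{thm:poly} is adapted from the proof of fuzzy inner calmness* in \cite{Be}. Replacing a smooth map by Taylor polynomials on small cubes, in order to use uniform semialgebraic bounds, is Yomdin's method \cite{YC}. Evaluating derivatives at random nearby points is familiar from gradient sampling \cite{BLO}, and randomization has been used empirically against cycling of Newton's method, see the discussion in \cite{DFL}. Our cycling example is in the spirit of Kummer's example for Lipschitz equations \cite{Ku}.

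We close with the notation. The closed unit ball is $\B$, and $\B_t(z):=z+t\B$. We write $\Hm^N$ for Hausdorff measure, $|Q|$ for Lebesgue measure and $\sigma_1(B)\ge\sigma_2(B)\ge\dots$ for the singular values of a matrix $B$. For $\theta>0$, we put
\[
[v]_{\theta,Q}:=\Big(\frac1{|Q|}\int_Q\norm{v}^\theta\Big)^{1/\theta}.
\]
The number $\alpha\in(0,1]$ is fixed throughout, and $C^{k,\alpha}$ is the class of maps with locally $\alpha$-H\"older $k$-th derivative. A set is {\em polyhedral} if it is a finite union of convex polyhedra. The letter $C$ denotes constants which may change from line to line and do not depend on the radius $t$ or on the running point.

\section{Preliminaries}

We use the tangent cone $T_\Omega$, the regular normal cone $\widehat N_\Omega$, the limiting normal cone $N_\Omega$ and the graphical derivative as defined in \cite{RW}. Let $g:\R^n\to\R^s$ be continuously differentiable, let $D$ be closed and let $\Gamma=g^{-1}(D)$. The system is {\em metrically subregular} at $\xb\in\Gamma$ if, for some $\kappa>0$,
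\begin{equation}\label{eq:MS}
\dist(x,\Gamma)\le\kappa\dist(g(x),D)\quad\text{for all $x$ near $\xb$.}
\end{equation}
We need the following consequence, see \cite[Proposition 4.1]{GO16} and \cite[Section 3.2]{Be}.

\begin{proposition}\label{pro:mult}
Under \eqref{eq:MS}, for all $x\in\Gamma$ near $\xb$ and all $x^*\in N_\Gamma(x)$ there is $\lambda\in N_D(g(x))$ with $x^*=\nabla g(x)^T\lambda$ and $\norm\lambda\le\kappa\norm{x^*}$.
\end{proposition}

By \cite[Proposition 3.2]{GO21}, a set $\G$ is {\em semismooth*} at $\bar\zeta\in\G$ if and only if
\begin{equation}\label{eq:ss}
\sup\{|\skalp{\zeta^*,\zeta-\bar\zeta}|\mid \zeta^*\in\widehat N_\G(\zeta)\cap\B\}=o(\norm{\zeta-\bar\zeta})\quad\text{as }\G\ni\zeta\to\bar\zeta.
\end{equation}
A mapping is semismooth* if its graph is. Metric subregularity does not give this property to $N_\Gamma$.

\begin{example}\label{ex:fail}
Let $\psi(s)=\delta e^{-1/s^2}\sin(1/s)$, $\psi(0)=0$, with $\delta>0$ so small that $|\psi''|\le1$, and let
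\begin{equation}\label{eq:ex}
\Gamma=\{x\in\R^2\mid \tfrac12x_1^2+\psi(x_1)\le x_2,\ \ \tfrac12x_1^2-\psi(x_1)\le x_2\}.
\end{equation}
Both constraints are convex and $C^\infty$, and Slater's condition holds. For $a=\pm1/(k\pi)$, $k=1,2,\dots$, the point $v_a=(a,a^2/2)$ is a vertex of $\Gamma$. Its normal cone is generated by $(a\pm\psi'(a),-1)$ and has $(a,-1)$ in its interior. Near $\zeta_a=(v_a,(a,-1))$, the graph of $N_\Gamma$ therefore coincides with $\{v_a\}\times\R^2$. For $\bar\zeta=(0,(0,-1))$, the supremum in \eqref{eq:ss} at $\zeta_a$ is at least $|a|$, whereas $\norm{\zeta_a-\bar\zeta}\le2|a|$. Hence $N_\Gamma$ is not semismooth* at $\bar\zeta$.
\end{example}

The offending normal cones are very thin, which suggests taking averages. Suppose that, near $\bar\zeta$, a Borel set $\G$ is covered up to an $\Hm^N$-null set by countably many $N$-dimensional $C^1$ submanifolds. At almost every $\zeta\in\G$, those that contain $\zeta$ share one tangent space $L(\zeta)$. Up to null sets, this space does not depend on the covering and lies in $T_\G(\zeta)$; see \cite[Section 3.2]{Fe}. The supremum in \eqref{eq:ss} is then almost everywhere bounded by the {\em defect} $\dist(\zeta-\bar\zeta,L(\zeta))$.

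\begin{definition}
Let $\gamma,\theta>0$. The set $\G$ is {\em semismooth* of order $\gamma$ in the $L^\theta$ mean} at $\bar\zeta$ if
\[
\Big(t^{-N}\int_{\G\cap\B_t(\bar\zeta)}\dist(\zeta-\bar\zeta,L(\zeta))^\theta\,d\Hm^N(\zeta)\Big)^{1/\theta}=O(t^{1+\gamma})\quad\text{as }t\downarrow0.
\]
For $\gamma=1$ we say {\em strongly semismooth* in the $L^\theta$ mean}. For a mapping, these terms refer to its graph.
\end{definition}

\subsection{Two estimates for semialgebraic families}

We use the standard facts on semialgebraic sets freely, in particular cell decomposition and the monotonicity theorem, with their uniformity in parameters \cite{vdD}. We also need the decomposition theorem of Kurdyka and Parusi\'nski \cite{KP}, in its version with parameters (see also \cite{KC}):

\begin{quote}
Every semialgebraic set $A\subset\R^m\times\R^N$ is a finite union of semialgebraic sets $A'$ with the following property. Any two points of a fibre $\{w\mid(a,w)\in A'\}$ can be joined within that fibre by an arc whose length is at most $C$ times their distance, where $C$ does not depend on $a$.
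\end{quote}

\begin{lemma}\label{lem:expand}
For every $N$ there is $C$ with the following property. If $\Psi:\R^N\to\R^N$ is a polynomial map of degree at most two, then $\{y\mid\sigma_N(\nabla\Psi(y))>1\}$ is a union of at most $C$ sets on each of which
\[
\norm{y-y'}\le C\norm{\Psi(y)-\Psi(y')}.
\]
\end{lemma}
\begin{proof}
Let $\Psi_a$ be the map with coefficient vector $a$. The semialgebraic set
\[
\{(a,w,y)\mid\Psi_a(y)=w,\ \sigma_N(\nabla\Psi_a(y))>1\}
\]
has discrete, hence finite, fibres over $(a,w)$. It is thus a finite union of graphs of continuous semialgebraic maps $y=S(a,w)$. After splitting their domains, we may assume that the domains have the arc property above. For fixed $a$, the continuous map $S(a,\cdot)$ agrees near each point of its domain with a local inverse of $\Psi_a$, and this inverse is locally $1$-Lipschitz. Consequently, $S(a,\cdot)$ does not increase the length of arcs, and so it is $C$-Lipschitz. The ranges of the maps $S(a,\cdot)$ are the required sets.
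\end{proof}

A family of functions $u_a:\R^n\to\R$ is {\em semialgebraic} if $(a,z)\mapsto u_a(z)$ is semialgebraic. Each member is of class $C^2$ outside a closed null set, and derivatives below are understood pointwise. The next lemma integrates a one-dimensional estimate that is standard in the theory of smooth parametrizations.

\begin{lemma}\label{lem:markov}
For every semialgebraic family of continuous functions there is $C$ such that each member $u$ and each cube $Q$ of side $\ell$ satisfy
\[
[\nabla^iu]_{1/3,Q}\le C\ell^{-i}\sup_Q|u|,\qquad i=1,2.
\]
\end{lemma}
\begin{proof}
Put $m=\sup_Q|u|$ and fix a unit vector $e$. Let $v$ be the restriction of $u$ to the intersection of $Q$ with a line parallel to $e$. This segment splits into a uniformly bounded number of intervals, inside which $v$ is $C^2$ and both $v'$ and $v''$ are monotone and of constant sign.

Let $s$ lie in such an interval at distance $\rho>0$ from its nearer end. On one side of $s$, we have $|v''|\ge|v''(s)|$ along a segment of length $\rho$. The second difference with step $\rho/2$ then gives $|v''(s)|\le16m/\rho^2$. In the same way, $|v'(s)|\le2m/\rho$. Since $\rho^{-2/3}$ is integrable at zero, we get $\int|v^{(i)}|^{1/3}\le Cm^{1/3}\ell^{1-i/3}$. Now integrate over all lines parallel to $e$. Finitely many directions $e$ suffice to control the gradient and the Hessian.
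\end{proof}

\section{Polyhedral constraint systems}

Each set of active constraints contributes a manifold to the graph of the normal cone mapping. The defect on this manifold is large only where the active gradients are almost dependent. We first estimate the size of that part of the zero set.

\subsection{Zero sets of smooth mappings}

\begin{lemma}[Measure of zero sets]\label{lem:zero}
Let $G:\R^N\to\R^k$, $1\le k\le N$, be of class $C^{2,\alpha}$, and let $\yb\in\R^N$. There is $C$ such that, for all $1\ge t\ge\ell_1\ge\dots\ge\ell_k>0$, the set
\[
Z=\{y\in\B_t(\yb)\mid G(y)=0,\ \sigma_j(\nabla G(y))\ge\ell_j^{1+\alpha},\ j=1,\dots,k\}
\]
satisfies $\Hm^{N-k}(Z)\le Ct^N/(\ell_1\cdots\ell_k)$.
\end{lemma}
\begin{proof}
We begin with a fact from linear algebra. If a $k\times N$ matrix $B$ has $\sigma_j(B)\ge\omega/2>0$, then there are a set $I$ of $j$ rows and a coordinate projection $\pi:\R^N\to\R^{N-j}$ with
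\begin{equation}\label{eq:LA}
2\norm v\le C_1\norm{(B_Iv/\omega,\pi v)}\quad\forall\,v\in\R^N,
\end{equation}
where $C_1$ depends only on $N$. Indeed, choose a $j\times j$ submatrix $B_{IK}$ whose determinant has the largest modulus. By the Cauchy--Binet formula, this modulus is at least $\sigma_1\cdots\sigma_j/C$. The minors of order $j-1$ are at most $\sigma_1\cdots\sigma_{j-1}$, and so $\norm{B_{IK}^{-1}}\le C/\sigma_j$. By maximality and Cramer's rule, the entries of $B_{IK}^{-1}B_I$ lie in $[-1,1]$. This gives \eqref{eq:LA}, with $\pi$ deleting the coordinates in $K$.

Next we claim that every set $Y\subset Z$ of diameter at most $\ell_j$ is a union of at most $C$ sets, on each of which
\begin{equation}\label{eq:graph}
\norm{y-y'}\le C\norm{\pi(y-y')}
\end{equation}
for some coordinate projection $\pi:\R^N\to\R^{N-j}$.

Let $H$ be the H\"older constant of $\nabla^2G$ on $\B_1(\yb)$, and let $\varepsilon\in(0,1]$ be a small number depending only on $N$ and $H$. After a subdivision into boundedly many parts, $Y$ has diameter at most $\varepsilon\ell_j$. Put $\omega=\ell_j^{1+\alpha}$ and let $q$ be the second-order Taylor polynomial of $G$ at a point of $Y$. On the convex hull of $Y$ we have $\norm{\nabla G-\nabla q}\le H\varepsilon\omega$. As $G$ vanishes on $Y$, for $H\varepsilon\le1/2$ we obtain
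\[
\sigma_j(\nabla q(y))\ge\omega/2,\qquad\norm{q(y)-q(y')}\le H\varepsilon\omega\norm{y-y'}\qquad\forall\,y,y'\in Y.
\]
Split $Y$ according to the pair $(I,\pi)$ that \eqref{eq:LA} assigns to $\nabla q(y)$, and apply Lemma \ref{lem:expand} to $\Psi=C_1(q_I/\omega,\pi)$. On each of boundedly many sets we get
\[
\norm{y-y'}\le C_2\big(H\varepsilon\norm{y-y'}+\norm{\pi(y-y')}\big),
\]
where $C_2$ depends only on $N$. Requiring $C_2H\varepsilon\le1/2$ proves the claim.

By \eqref{eq:graph}, a subset of $Z$ of diameter at most $\ell_j$, $j<k$, splits into at most $C(\ell_j/\ell_{j+1})^{N-j}$ sets of diameter at most $\ell_{j+1}$. Likewise, a subset of diameter at most $\ell_k$ has $\Hm^{N-k}$-measure at most $C\ell_k^{N-k}$. Starting from a subdivision of $Z$ into sets of diameter at most $\ell_1$, we arrive at
\[
\Hm^{N-k}(Z)\le C\Big(\frac t{\ell_1}\Big)^N\prod_{j=1}^{k-1}\Big(\frac{\ell_j}{\ell_{j+1}}\Big)^{N-j}\ell_k^{N-k}=\frac{Ct^N}{\ell_1\cdots\ell_k}.\qedhere
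\]
\end{proof}

\subsection{The normal cone mapping}

We work at once with the general model of \cite[Section 5.2]{Be}, but without convexity. Let $g:\R^l\times\R^n\times\R^n\to\R^s$ and
\[
\Gamma(p,x)=\{z\mid g(p,x,z)\in D\}.
\]
For $y=(p,x)\in\R^N$, $N=l+n$, put
\[
\mathcal N(y)=N_{\Gamma(p,x)}(x),\qquad\tilde g(y)=g(p,x,x),\qquad\beta(y)=\nabla_3g(p,x,x).
\]
Given $\yb=(\bar p,\xb)$, we consider the conditions
\begin{align}
\dist(z,\Gamma(p,x))&\le\kappa\dist(g(p,x,z),D)&&\text{for $(p,x,z)$ near $(\bar p,\xb,\xb)$},\label{eq:RS}\\
\norm{\beta(y)^T\lambda}&\le C\norm{\nabla\tilde g(y)^T\lambda}&&\text{for $y$ near $\yb$ and all $\lambda\in\R^s$.}\label{eq:dom}
\end{align}
Condition \eqref{eq:dom} is automatic if $g$ does not depend on its second argument, because then $\nabla\tilde g=(\nabla_1g,\beta)$. For a fixed set $\Gamma$, the two conditions thus reduce to \eqref{eq:MS}.

\begin{theorem}[Semismoothness* in the mean]\label{thm:poly}
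Let $D$ be polyhedral, let $g$ be of class $C^{2,\alpha}$ and assume \eqref{eq:RS} and \eqref{eq:dom}. Let $\G$ be the closure of $\gph\mathcal N$ and let $\bar\zeta=(\yb,\xb^*)\in\G$. Near $\bar\zeta$, the set $\G$ is covered by finitely many $N$-dimensional $C^1$ manifolds, and for all small $t>0$
\begin{equation}\label{eq:main}
\Hm^N(\G\cap\B_t(\bar\zeta))\le Ct^N,\qquad
\int_{\G\cap\B_t(\bar\zeta)}\dist(\zeta-\bar\zeta,L(\zeta))\,d\Hm^N(\zeta)\le Ct^{N+1+\alpha}.
\end{equation}
In particular, for a fixed set $\Gamma$ with $g\in C^{2,1}$, metric subregularity at $\xb$ implies that $N_\Gamma$ is strongly semismooth* in the $L^1$ mean at $(\xb,\xb^*)$ for every $\xb^*\in N_\Gamma(\xb)$.
\end{theorem}
\begin{proof}
{\em Step 1: the covering.} By Proposition \ref{pro:mult}, every $(y,x^*)\in\gph\mathcal N$ near $\bar\zeta$ satisfies $x^*=\beta(y)^T\lambda$ with $\lambda\in N_D(\tilde g(y))$ and $\norm\lambda\le C$. Since $\gph N_D$ is closed, this extends to $\G$.

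Let $\skalp{a_i,\cdot}\le b_i$, $i=1,\dots,m$, be all the inequalities that describe the convex pieces of $D$. Put $G_i=\skalp{a_i,\tilde g}-b_i$ and $\beta_i=a_i^T\beta$. For an index set $J$, let $G_J$ and $\beta_J$ consist of the corresponding rows. The vector $\lambda$ is normal at $\tilde g(y)$ to one of the convex pieces. Hence $x^*$ is a linear combination, with uniformly bounded coefficients, of those $\beta_i(y)^T$ for which $G_i(y)=0$. Among these vectors, choose a basis of their span of maximal volume. By Cramer's rule, the coefficients of $x^*$ in this basis are still uniformly bounded.

Thus, for some $R>0$ and a small open ball $U$ around $\yb$, the set $\G$ is covered near $\bar\zeta$ by the sets
\[
\M_J=\{(y,\beta_J(y)^T\mu)\mid y\in M_J,\ \norm\mu<R\},\qquad
M_J=\{y\in U\mid G_J(y)=0,\ \operatorname{rank}\beta_J(y)=k\},
\]
where $k$ is the cardinality of $J$. Condition \eqref{eq:dom} and the min-max principle give
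\begin{equation}\label{eq:sv}
\sigma_j(\beta_J(y))\le C\sigma_j(\nabla G_J(y)),\qquad j=1,\dots,k.
\end{equation}
Hence $M_J$ is a manifold of dimension $N-k$, and $\M_J$ is a $C^1$ manifold of dimension $N$.

It suffices to prove \eqref{eq:main} for each $\M_J$ whose closure contains $\bar\zeta$. For such $J$, the bound on $\mu$ implies
\begin{equation}\label{eq:limit}
G_J(\yb)=0,\qquad\xb^*\in\rge\beta_J(\yb)^T.
\end{equation}
The case $k=0$ is trivial. Let $k\ge1$, drop the subscript $J$, and write $\sigma_j(y)=\sigma_j(\nabla G(y))$.

{\em Step 2: the defect at a point.} Let $\zeta=(y,x^*)\in\M\cap\B_t(\bar\zeta)$ with $x^*=\beta(y)^T\mu$. Put $v=y-\yb$, $B=\nabla G(y)$ and $\bar B=\nabla G(\yb)$. Let $A$ be the Jacobian of $\beta(\cdot)^T\mu$ at $y$. Then $\norm A\le C$ and
\begin{equation}\label{eq:L}
L(\zeta)=\{(w,Aw+\beta(y)^T\eta)\mid Bw=0,\ \eta\in\R^k\}.
\end{equation}
The vector $\beta(\yb)^T\mu-\xb^*$ is $O(t)$. By \eqref{eq:limit}, it lies in the range of the fixed matrix $\beta(\yb)^T$, and so it equals $\beta(\yb)^T\eta$ with $\eta=O(t)$. Therefore
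\[
x^*-\xb^*=(\beta(y)-\beta(\yb))^T\mu+\beta(\yb)^T\eta=Av+\beta(y)^T\eta+O(t^{1+\alpha}).
\]
It follows that $\dist(\zeta-\bar\zeta,L(\zeta))\le Ct^{1+\alpha}+C\dist(v,\ker B)$.

As $G(y)=G(\yb)=0$, Taylor's formula and the trapezoidal rule give
\[
\bar Bv=O(t^2),\qquad(B+\bar B)v=O(t^{2+\alpha}).
\]
Choose $v'=O(t^2)$ with $\bar Bv'=\bar Bv$. Then $B(v+v')=O(t^{2+\alpha})$, and thus $\dist(v,\ker B)\le Ct^2+Ct^{2+\alpha}/\sigma_k(y)$. Since also $\norm v\le t$, we obtain
\begin{equation}\label{eq:point}
\dist(\zeta-\bar\zeta,L(\zeta))\le Ct^{1+\alpha}+C\omega(y),\qquad\omega(y):=\min\{t,\,t^{2+\alpha}/\sigma_k(y)\}.
\end{equation}

{\em Step 3: integration over the multipliers.} The Jacobian determinant of the parametrization $(y,\mu)\mapsto(y,\beta(y)^T\mu)$ of $\M$ is at most $C\det(\beta(y)\beta(y)^T)^{1/2}$, that is, at most $C$ times that of $\mu\mapsto\beta(y)^T\mu$. For fixed $y$, the relevant vectors $\beta(y)^T\mu$ lie in $\B_t(\xb^*)$ and in an ellipsoid with semi-axes $R\sigma_j(\beta(y))$. Hence they lie in a $k$-dimensional box with sides $2\min\{t,R\sigma_j(\beta(y))\}$. The area formula and \eqref{eq:sv} yield, for every Borel function $\chi\ge0$,
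\begin{equation}\label{eq:area}
\int_{\M\cap\B_t(\bar\zeta)}\chi(y)\,d\Hm^N\le C\int_{M\cap\B_t(\yb)}\chi(y)V(y)\,d\Hm^{N-k},\qquad V(y):=\prod_{j=1}^k\min\{t,\sigma_j(y)\}.
\end{equation}

{\em Step 4: summation.} For $y\in M\cap\B_t(\yb)$, let $m_j$ be the least nonnegative integer with $\sigma_j(y)\ge(2^{-m_j}t)^{1+\alpha}$. Then $m_1\le\dots\le m_k$. Let $Z_m$ be the set of points with a given $m=(m_1,\dots,m_k)$, and put $|m|=\sum_jm_j$. Lemma \ref{lem:zero} with $\ell_j=2^{-m_j}t$ gives
\[
\Hm^{N-k}(Z_m)\le Ct^{N-k}2^{|m|}.
\]
For $y\in Z_m$ and $t\le1$, the minimality of $m_j$ implies
\[
\min\{t,\sigma_j(y)\}\le4t\,2^{-(1+\alpha)m_j},\qquad
\omega(y)\sigma_k(y)=t\min\{\sigma_k(y),t^{1+\alpha}\}\le4t^{2+\alpha}2^{-(1+\alpha)m_k}.
\]
Consequently,
\[
\int_{Z_m}V\,d\Hm^{N-k}\le Ct^N2^{-\alpha|m|},\qquad\int_{Z_m}\omega V\,d\Hm^{N-k}\le Ct^{N+1+\alpha}2^{-\alpha|m|}.
\]
Both bounds are summable in $m$. Now \eqref{eq:main} follows from \eqref{eq:point} and from \eqref{eq:area} with $\chi=1$ and $\chi=\omega$.
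\end{proof}

The next example shows that the order and the exponent of the mean are optimal, and that \eqref{eq:dom} cannot be omitted.

\begin{example}\label{ex:sharp}
Consider \eqref{eq:ex} with $\psi(s)=|s|^{2+\alpha}\sin(\log|s|)$, which is of class $C^{2,\alpha}$. The Mangasarian--Fromovitz condition holds. At $a=e^{-k\pi}$ we have $\psi(a)=0$ and $|\psi'(a)|=a^{1+\alpha}$. Let $\bar\zeta=(0,(0,-1))$ and $t=3a$. The part of $\{v_a\}\times N_\Gamma(v_a)$ in $\B_t(\bar\zeta)$ has area at least $t^{2+\alpha}/C$, and the defect on it is at least $a$. The $L^\theta$ mean of the defect is therefore at least $t^{1+\alpha/\theta}/C$. Hence the order $\alpha$ cannot be improved for $\theta=1$, and it fails for every $\theta>1$.

Next, take $\psi$ from Example \ref{ex:fail}, $l=0$, $n=1$, $D=\R_-$ and $g(x,z)=z-x+\psi(x)$. Condition \eqref{eq:RS} holds, but $\gph\mathcal N$ contains the half-line $\{1/(k\pi)\}\times\R_+$ for every $k$. At $\bar\zeta=(0,0)$, both left-hand sides in \eqref{eq:main} are infinite.
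\end{example}

We now apply the theorem to solutions of the variational system
\begin{equation}\label{eq:VS}
b\in f(p,x)+\mathcal N(p,x)
\end{equation}
with the parameter $w=(p,b)\in\R^N$.

\begin{corollary}[Calm solution mappings]\label{cor:sol}
In the setting of Theorem \ref{thm:poly}, let $f$ be of class $C^{1,\alpha}$ and put $\bar w=(\bar p,f(\yb)+\xb^*)$. Let $S$ be a Borel map that assigns to each $w$ near $\bar w$ a solution of \eqref{eq:VS}, with $\norm{S(w)-\xb}\le C\norm{w-\bar w}$. Then $S$ is approximately differentiable almost everywhere near $\bar w$, and for small $t$
\[
[\nabla S]_{1,\B_t(\bar w)}\le C,\qquad\big[S(w)-\xb-\nabla S(w)(w-\bar w)\big]_{1,\B_t(\bar w)}\le Ct^{1+\alpha}.
\]
\end{corollary}
\begin{proof}
The diffeomorphism $\Theta(p,x,x^*)=(p,f(p,x)+x^*,x)$ satisfies
\[
\Theta(\zeta)-\Theta(\bar\zeta)=\nabla\Theta(\zeta)(\zeta-\bar\zeta)+O(\norm{\zeta-\bar\zeta}^{1+\alpha}).
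\]
Hence \eqref{eq:main} holds for $\Theta(\G)$ at $(\bar w,\xb)$. The graph of $S$ over $\B_t(\bar w)$ lies in $\Theta(\G)\cap\B_{Ct}(\bar w,\xb)$.

By Sard's theorem, almost every $w$ is a regular value of the projections of the manifolds $\Theta(\M_J)$ onto the $w$-space. Almost everywhere, $S$ therefore agrees with one of countably many $C^1$ maps, is approximately differentiable, and has $\gph\nabla S(w)=L(w,S(w))$.

Put $\nu=(1+\norm{\nabla S(w)}^2)^{1/2}$. The area element of the graph of $S$ is at least $\nu\,dw$, while $\norm{S(w)-\xb-\nabla S(w)(w-\bar w)}$ is at most $\nu$ times the defect. The two assertions follow from the two estimates in \eqref{eq:main}.
\end{proof}

For a tilted parametric nonlinear program with $C^{2,\alpha}$ data, the corollary applies under the Mangasarian--Fromovitz condition and the strong second-order sufficient condition for all multipliers. The local solution is then unique, continuous and calm \cite{Ko,Ro}, although it need not be Lipschitz continuous \cite{Ro}.

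\section{Semialgebraic constraint systems}

If $D$ is curved, the manifolds $\M_J$ are no longer available. We turn instead to the distance function, which is stable under perturbations of $g$, and recover its derivatives from approximations at all scales.

\subsection{Approximation at all scales}

Given a cube $Q_0$ of side $\ell_0$, let $\mathcal Q_j$ be the collection of its $2^{nj}$ dyadic subcubes of side $\ell_j=2^{-j}\ell_0$.

\begin{lemma}\label{lem:scales}
For every semialgebraic family of continuous functions there is $C$ with the following property. Let $u$ be a bounded function on $Q_0$ that has a second-order Taylor expansion at almost every point. Suppose that to each dyadic subcube $Q$ there corresponds a member $u_Q$ of the family, such that the errors $\varepsilon_Q=\sup_Q|u-u_Q|$ satisfy, for some $H\ge0$,
\begin{equation}\label{eq:approx}
2^{-nj}\sum_{Q\in\mathcal Q_j}\varepsilon_Q^{1/3}\le\big(H\ell_j^{2+\alpha}\big)^{1/3}\qquad\forall\,j\ge0.
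\end{equation}
Then
\[
[\nabla^iu]_{1/3,Q_0}\le C\ell_0^{-i}\Big(\sup_{Q_0}|u|+H\ell_0^{2+\alpha}\Big),\qquad i=1,2.
\]
\end{lemma}
\begin{proof}
Fix $i$, and let $W_j=\nabla^iu_Q$ on each $Q\in\mathcal Q_j$. If $Q'$ is the parent of $Q$, then $|u_Q-u_{Q'}|\le\varepsilon_Q+\varepsilon_{Q'}$ on $Q$. Differences of members form a semialgebraic family, so Lemma \ref{lem:markov} and \eqref{eq:approx} give
\[
[W_0]_{1/3,Q_0}\le C\ell_0^{-i}\Big(\sup_{Q_0}|u|+H\ell_0^{2+\alpha}\Big),\qquad[W_{j+1}-W_j]_{1/3,Q_0}\le CH\ell_j^{2+\alpha-i}.
\]
The functional $\int\norm\cdot^{1/3}$ is subadditive. Hence $W_j$ converges in $L^{1/3}$, at a geometric rate, to some $W$ that satisfies the asserted bound.

It remains to show that $W=\nabla^iu$ almost everywhere. Let $Q_j(z)\in\mathcal Q_j$ be the cube containing $z$. The two series
\[
\sum_j\big(\varepsilon_{Q_j(z)}/\ell_j^2\big)^{1/3},\qquad\sum_j[W-W_j]_{1/3,Q_j(z)}^{1/3}
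\]
have finite integrals over $z\in Q_0$. Their terms therefore tend to zero for almost every $z$. Take such a point $z$ at which, in addition, $W$ is approximately continuous and $u$ has a second-order Taylor polynomial $T$. On $Q_j(z)$ we have $|u_{Q_j(z)}-T|=o(\ell_j^2)$. Lemma \ref{lem:markov}, applied to the differences of members and quadratic polynomials, yields $[W_j-\nabla^iT]_{1/3,Q_j(z)}\to0$. It follows that $[W-\nabla^iu(z)]_{1/3,Q_j(z)}\to0$, and so $W(z)=\nabla^iu(z)$.
\end{proof}

\subsection{The metric projection}

From now on, $\Gamma=g^{-1}(D)\subset\R^n$ is fixed and $P$ is the metric projection onto it, possibly set-valued. We consider $\xb\in\Gamma$ and a proximal normal $\xb^*$ that is short enough for
\begin{equation}\label{eq:prox}
\xb\in P(\xb+2\xb^*),
\end{equation}
and we put $\zb=\xb+\xb^*$. Every proximal normal has a positive multiple satisfying \eqref{eq:prox}. The function
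\[
\varphi(h):=\max_{x\in\Gamma}\big\{\skalp{\xb^*+h,x-\xb}-\tfrac12\norm{x-\xb}^2\big\}=\tfrac12\norm{\xb^*+h}^2-\tfrac12\dist(\zb+h,\Gamma)^2
\]
is convex, and $P(\zb+h)-\xb\subset\partial\varphi(h)$. Condition \eqref{eq:prox} means that $\skalp{\xb^*,x-\xb}\le\frac14\norm{x-\xb}^2$ on $\Gamma$, which implies
\begin{equation}\label{eq:calm}
0\le\varphi(h)\le\norm h^2,\qquad P(\zb+h)\subset\xb+4\norm h\B.
\end{equation}
By Alexandrov's theorem \cite[Chapter 13]{RW}, at almost every $h$ the function $\varphi$ has a second-order expansion and $P$ is single-valued and differentiable at $\zb+h$, with $\nabla P(\zb+h)=\nabla^2\varphi(h)$. At such points, the {\em defect of the projection} is
\[
d(h):=P(\zb+h)-\xb-\nabla P(\zb+h)h.
\]

\begin{theorem}[Differentiation of the expansion]\label{thm:tame}
Let $D$ be closed and semialgebraic, let $g$ be of class $C^{2,\alpha}$, and assume \eqref{eq:MS} and \eqref{eq:prox}. Then there are $\gamma\in(0,\alpha]$ and a convex semialgebraic function $\varphi_0$, positively homogeneous of degree two, such that
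\begin{equation}\label{eq:exp}
\varphi(h)=\varphi_0(h)+O(\norm h^{2+\gamma}).
\end{equation}
For every $\gamma\in(0,\alpha]$ satisfying \eqref{eq:exp}, the almost everywhere defined map $P_0=\nabla\varphi_0$ obeys
\begin{equation}\label{eq:jac}
\big[P(\zb+\cdot)-\xb-P_0\big]_{1/3,t\B}=O(t^{1+\gamma}),\qquad\big[\nabla P(\zb+\cdot)-\nabla P_0\big]_{1/3,t\B}=O(t^\gamma),
\end{equation}
and consequently $[d]_{1/3,t\B}=O(t^{1+\gamma})$.
\end{theorem}
\begin{proof}
We may assume $\xb=0$.

{\em Step 1: semialgebraic models.} Let $U$ be a closed ball around $0$ on which \eqref{eq:MS} holds. The function $E_h(x)=\skalp{\xb^*+h,x}-\frac12\norm x^2$ is Lipschitz on $2U$, uniformly for $\norm h\le1$. Comparing $x\in U$ with a nearest point of $\Gamma$, we find $R>0$ with
\[
E_h(x)-R\dist(g(x),D)\le\varphi(h)\qquad\forall\,x\in U,\ \norm h\le1.
\]
Equality holds for $x\in P(\zb+h)$. For $x_0\in\R^n$, $\delta\ge0$ and a polynomial map $q$ of degree at most two, put
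\[
\Phi(h;x_0,\delta,q)=\max_{x\in\B_\delta(x_0)}\{E_h(x)-R\dist(q(x),D)\}.
\]
This is a semialgebraic family of finite convex functions of $h$. Let $q_{x_0}$ be the second-order Taylor polynomial of $g$ at $x_0$. If $\B_\delta(x_0)$ lies in $U$ and meets $P(\zb+h)$, then
\begin{equation}\label{eq:model}
|\varphi(h)-\Phi(h;x_0,\delta,q_{x_0})|\le C\delta^{2+\alpha}.
\end{equation}

{\em Step 2: the expansion.} By \eqref{eq:calm} and \eqref{eq:model}, the semialgebraic function $\tilde\varphi(h)=\Phi(h;0,4\norm h,q_0)$ equals $\varphi(h)+O(\norm h^{2+\alpha})$. For fixed $h$, the function $t\mapsto t^{-2}\tilde\varphi(th)$ is semialgebraic and bounded near zero, so it has a limit $\varphi_0(h)$ as $t\downarrow0$. The function $\varphi_0$ is semialgebraic and positively homogeneous of degree two. It is also the pointwise limit of the convex functions $t^{-2}\varphi(t\,\cdot)$. Hence it is convex and the convergence is uniform on $\B$. Thus the semialgebraic function
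\[
t\mapsto\sup_{h\in\B}|t^{-2}\tilde\varphi(th)-\varphi_0(h)|
\]
tends to zero, and so it is bounded by a positive power of $t$ near zero. This proves \eqref{eq:exp}.

{\em Step 3: oscillation of the projection.} Let $Q_0=[-t,t]^n$ with $t$ small. For $Q\in\mathcal Q_j$, let $\delta_Q$ be the diameter of $P(\zb+Q)$. We claim that
\begin{equation}\label{eq:osc}
2^{-nj}\sum_{Q\in\mathcal Q_j}\delta_Q\le C\ell_j.
\end{equation}
Let $h_Q$ be the centre of $Q$, put $r=n\ell_j$, and set
\[
\Sigma_Q=\sum_{i=1}^n\big(\varphi(h_Q+re_i)-2\varphi(h_Q)+\varphi(h_Q-re_i)\big).
\]
Subtract from $\varphi$ a supporting affine function at $h_Q$. The result takes values in $[0,\Sigma_Q]$ on the convex hull of the points $h_Q\pm re_i$, which contains $Q+(\ell_j/2)\B$. Its subgradients on $Q$ thus have norm at most $2\Sigma_Q/\ell_j$, whence $\delta_Q\le4\Sigma_Q/\ell_j$.

The $i$-th term of $\Sigma_Q$ is at most $r\big(\varphi'(h_Q+re_i;e_i)-\varphi'(h_Q-re_i;e_i)\big)$. By convexity and \eqref{eq:calm}, these directional derivatives are $O(t)$. Along a row of cubes parallel to $e_i$, the sum of these bounds telescopes and is at most $C\ell_jt$. A row has $2t/\ell_j$ cubes. Hence the average of $\Sigma_Q$ is at most $C\ell_j^2$, which gives \eqref{eq:osc}.

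{\em Step 4: conclusion.} Choose $x_Q\in P(\zb+Q)$, and put
\[
u=\varphi-\varphi_0,\qquad u_Q=\Phi(\cdot\,;x_Q,\delta_Q,q_{x_Q})-\varphi_0.
\]
For small $t$, the balls $\B_{\delta_Q}(x_Q)$ lie in $U$, so \eqref{eq:model} gives $\varepsilon_Q\le C\delta_Q^{2+\alpha}$. Since $(2+\alpha)/3\le1$, Jensen's inequality and \eqref{eq:osc} yield \eqref{eq:approx} with $H$ independent of $t$. Moreover, $\sup_{Q_0}|u|\le Ct^{2+\gamma}$ by \eqref{eq:exp}. Lemma \ref{lem:scales} now gives \eqref{eq:jac}. Finally, $\nabla P_0(h)h=P_0(h)$ almost everywhere by homogeneity, and thus $d(h)=\nabla u(h)-\nabla^2u(h)h$.
\end{proof}

The theorem reduces the order of the defect to the scalar estimate \eqref{eq:exp}. We next identify two situations in which the full order is attained. Following \cite[Section 3.4.4]{BS}, a closed convex set $D$ is {\em $C^3$-cone reducible} at $g(\xb)$ if it coincides near that point with $\Xi^{-1}(K)$, where $K$ is a pointed closed convex cone and $\Xi$ is a $C^3$ submersion with $\Xi(g(\xb))=0$. Products of convex polyhedra, second-order cones and semidefinite cones are semialgebraic and have this property at every point.

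\begin{theorem}[Full order]\label{thm:full}
In Theorem \ref{thm:tame} one can take $\gamma=\alpha$ in each of the following cases:
\begin{itemize}
\item[(i)] $D$ is polyhedral. In this case even $[d]_{1,t\B}=O(t^{1+\alpha})$.
\item[(ii)] $D$ is convex and $C^3$-cone reducible at $g(\xb)$, and strict complementarity holds, i.e., $\xb^*\in\nabla g(\xb)^T\operatorname{ri}N_D(g(\xb))$.
\end{itemize}
\end{theorem}
\begin{proof}
The $L^1$ estimate in (i) is Corollary \ref{cor:sol} for $f(x)=x$ and a Borel selection of $P$, which is calm by \eqref{eq:calm}.

To prove \eqref{eq:exp} with $\gamma=\alpha$, let $\xb=0$, let $t=\norm h$ be small, and take $x\in P(\zb+h)$. Then $x^*=\zb+h-x$ belongs to $N_\Gamma(x)$, and both $x$ and $x^*-\xb^*$ are $O(t)$. We claim that there are a $C^{2,\alpha}$ map $G$, taken from a finite list, and a uniformly bounded vector $\lambda$ such that, with $B=\nabla G(x)$ and $\bar B=\nabla G(0)$,
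\begin{equation}\label{eq:five}
G(0)=0,\quad\xb^*\in\rge\bar B^T,\quad x^*=B^T\lambda,\quad\skalp{\lambda,G(x)}=0,\quad G(x)=O(t^2).
\end{equation}
In case (i), take $G=G_J$ from Step 1 of the proof of Theorem \ref{thm:poly}. Then $G(x)=0$, and \eqref{eq:limit} applies.

In case (ii), take $G=\Xi\circ g$. Proposition \ref{pro:mult} provides a bounded $\lambda\in N_K(G(x))$ with $x^*=B^T\lambda$, and $\skalp{\lambda,G(x)}=0$ because $K$ is a cone. Strict complementarity provides $\hat\lambda\in\operatorname{int}K^\circ$ with $\xb^*=\bar B^T\hat\lambda$. Since $G(x)\in K$, we get
\[
\norm{G(x)}/C\le-\skalp{\hat\lambda,G(x)}=\skalp{\lambda-\hat\lambda,G(x)}=\skalp{\bar B^T\lambda-\xb^*,x}+O(t^2)=O(t^2).
\]
This proves \eqref{eq:five}.

In both cases, $\bar Bx=O(t^2)$ and $\bar B^T\lambda-\xb^*=\bar B^T\eta$ with $\eta=O(t)$. The trapezoidal rule gives $(B+\bar B)x=2G(x)+O(t^{2+\alpha})$. Therefore
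\[
2\varphi(h)-\skalp{h,x}=\skalp{x^*+\xb^*,x}=\skalp{\lambda,(B+\bar B)x}-\skalp{\eta,\bar Bx}=O(\norm h^{2+\alpha}).
\]
Apply this to $sh$ with $0<s\le1$. As $P(\zb+sh)\subset\partial\varphi(sh)$, for almost every $s$ we obtain
\[
\Big|\frac d{ds}\big(s^{-2}\varphi(sh)\big)\Big|\le Cs^{\alpha-1}\norm h^{2+\alpha}.
\]
Integration over $(0,1]$ completes the proof.
\end{proof}

For convex $D$, these results apply to all normals.

\begin{corollary}\label{cor:convex}
Let $D$ be closed, convex and semialgebraic, let $g$ be of class $C^{2,\alpha}$ and assume \eqref{eq:MS}. For every $\xb^*\in N_\Gamma(\xb)$, the mapping $N_\Gamma$ is semismooth* of some order $\gamma>0$ in the $L^{1/3}$ mean at $(\xb,\xb^*)$. In case (ii) of Theorem \ref{thm:full}, the order is $\alpha$.

Moreover, if $\xb^*$ is short enough, then \eqref{eq:prox} holds, $P$ is single-valued and Lipschitz near $\zb$, and
\begin{equation}\label{eq:P0}
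P_0=P'(\zb;\cdot)=\big(I+DN_\Gamma(\xb,\xb^*)\big)^{-1}.
\end{equation}
\end{corollary}
\begin{proof}
For $x,x'\in\Gamma$ near $\xb$ and $x^*\in N_\Gamma(x)$, Proposition \ref{pro:mult} and the convexity of $D$ give $\skalp{x^*,x'-x}\le C\norm{x^*}\norm{x'-x}^2$. Thus $\Gamma$ is prox-regular at $\xb$. By \cite[Theorem 1.3]{PRT}, $P$ is single-valued and Lipschitz near $\xb$, and $P(x+x^*)=x$ for all $(x,x^*)\in\gph N_\Gamma$ near $(\xb,0)$.

For short $\xb^*$, this gives \eqref{eq:prox}. It also shows that $(x,x^*)\mapsto(x+x^*,x)$ maps $\gph N_\Gamma$ near $(\xb,\xb^*)$ onto $\gph P$ near $(\zb,\xb)$. The gradients of $t^{-2}\varphi(t\,\cdot)$ are equi-Lipschitz on bounded sets, so they converge to $\nabla\varphi_0$, and \eqref{eq:P0} follows.

On $\gph P$, the measure $\Hm^n$ is comparable to Lebesgue measure and the defect is at most $\norm{d(h)}$. Semismoothness* in the mean is invariant under linear isomorphisms. Theorems \ref{thm:tame} and \ref{thm:full} thus give the first assertions for short normals, and rescaling $x^*$ gives them for all normals.
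\end{proof}

Strict complementarity cannot be dropped from Theorem \ref{thm:full} (ii). The following example is a simple relative of the construction in \cite{CMS}.

\begin{example}
Let $g$ be the identity, $D=\{x\in\R^3\mid(x_1^4+x_2^4)^{1/4}\le x_3\}$, $\xb=0$ and $\xb^*=(0,1,-1)$. For small $t$, consider $h\in t\B$ with $h_1\ge t/2$ and $h_2+h_3>0$. Such points form a fixed proportion of the ball.

The projection $x=P(\zb+h)$ is a nonzero boundary point of $D$ with $\norm x\le t$. With $\xi=x_1/x_3$, the optimality condition gives $h_1=x_3\xi+\mu\xi^3$, where $\mu=1+O(t)$. Hence $\xi\ge t^{1/3}/C$. Where it exists, the matrix $\nabla P(\zb+h)$ is symmetric and fixes $x$, so
\[
-\skalp{d(h),x}=-\skalp{\xb^*,x}=x_3-x_2\ge x_3\xi^4/4.
\]
It follows that $\norm{d(h)}\ge t^{4/3}/C$. The order is thus at most $1/3$ in every $L^\theta$ mean.
\end{example}

\section{Application: Newton's method for degenerate constraints}

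Consider the generalized equation
\begin{equation}\label{eq:GE}
0\in f(x)+N_\Gamma(x),
\end{equation}
where $f$ is of class $C^{1,\alpha}$ and need not be monotone or a gradient. Let $\xb$ be a solution, and let $\tau>0$ be such that $\xb^*=-\tau f(\xb)$ satisfies \eqref{eq:prox}. In the setting of Corollary \ref{cor:convex}, every small $\tau$ will do.

Fix a Borel selection of the projection, again denoted by $P$. We use the normal map and its linearization at $\zb=\xb+\xb^*$:
\[
F(z)=\tau f(P(z))+z-P(z),\qquad F_0(h)=\tau\nabla f(\xb)P_0(h)+h-P_0(h).
\]
We have $F(\zb)=0$, and $P(z)$ solves \eqref{eq:GE} whenever $F(z)=0$. The ordinary Newton iteration for $F$ can fail at a very regular solution.

\begin{example}\label{ex:cycle}
Minimize $\frac32x_1^2+x_2$ over the set $\Gamma$ from Example \ref{ex:fail}. Here $f(x)=(3x_1,1)$ and $\xb=0$. We take $\tau=1$, so that $\zb=(0,-1)$.

The matrices $\nabla P(z)$ are symmetric, have eigenvalues in $[0,1]$ and annihilate $z-P(z)$. Every limit of $\nabla F(z)$ as $z\to\zb$ is therefore of the form $\operatorname{diag}(1+2s,1)$ with $s\in[0,1]$. In particular, Clarke's generalized Jacobian of $F$ at $\zb$ is nonsingular, and $F$ is a bi-Lipschitz homeomorphism near $\zb$.

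Near $z_a=v_a+(a,-1)$, however, $P$ is constant and $\nabla F=I$. From any point of this neighbourhood, the Newton step leads to
\[
v_a-f(v_a)=(-2a,\tfrac12a^2-1)=z_{-a}.
\]
Hence there are open sets of starting points, arbitrarily close to $\zb$, from which the method alternates between $z_{-a}$ and $z_a$ forever.
\end{example}

We now shift the point of linearization. Fix any $\rho>0$, and let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in $\B$. Given $z_k$, put $r_k=\norm{F(z_k)}$ and
\begin{equation}\label{eq:newton}
\hat z_k=z_k+\rho r_k\xi_k,\qquad z_k^+=\hat z_k-\nabla F(\hat z_k)^{-1}F(\hat z_k).
\end{equation}
Set $z_{k+1}=z_k^+$ if this point is defined, $\norm{F(z_k^+)}\le r_k$ and $\norm{z_k^+-z_k}\le\sqrt{r_k}$. Otherwise set $z_{k+1}=z_k$.

\begin{theorem}[Order of convergence]\label{thm:newton}
Let the assumptions of Theorem \ref{thm:tame} hold, let $\gamma\in(0,\alpha]$ satisfy \eqref{eq:exp}, and suppose that
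\begin{itemize}
\item[(R1)] $\norm{z-\zb}\le C\norm{F(z)}$ for all $z$ near $\zb$;
\item[(R2)] $\nabla F_0(h)$ is nonsingular for almost every $h$.
\end{itemize}
Then there is $\theta>0$ such that, for every $z_0$ close enough to $\zb$,
\begin{equation}\label{eq:moment}
\mathbb E\big(\norm{z_{k+1}-\zb}^\theta\,\big|\,z_0,\dots,z_k\big)\le C\norm{z_k-\zb}^{(1+\gamma)\theta}\qquad\forall\,k.
\end{equation}
Almost surely, there is $\vartheta\in(0,1)$ with $\norm{z_k-\zb}\le\vartheta^{(1+\gamma)^k}$ for all large $k$. In particular, for $\alpha=1$ the convergence is almost surely R-quadratic in both cases of Theorem \ref{thm:full}.

If, in addition, $D$ is polyhedral and $\nabla F(z)^{-1}$ exists and is uniformly bounded for almost all $z$ near $\zb$, then \eqref{eq:moment} holds with $\theta=1$ and $\gamma=\alpha$.
\end{theorem}
\begin{proof}
We first estimate one Newton step from $\zb+h$, where $h\in t\B$. Let $e(h)$ be the distance from its result to $\zb$, with $e(h)=\infty$ if the step is undefined. Put
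\[
d_F(h)=F(\zb+h)-\nabla F(\zb+h)h,\qquad\Delta(h)=\norm{\nabla F(\zb+h)-\nabla F_0(h)},\qquad\sigma(h)=\sigma_n(\nabla F_0(h)).
\]
The chain rule and \eqref{eq:calm} give, almost everywhere,
\begin{equation}\label{eq:dF}
\norm{d_F(h)}\le C\norm{d(h)}+Ct^{1+\alpha},\qquad\Delta(h)\le C\norm{\nabla P(\zb+h)-\nabla P_0(h)}+Ct^\alpha\norm{\nabla P_0(h)}.
\end{equation}
The map $\nabla P_0$ is homogeneous of degree zero and, being the Hessian of a convex function, locally integrable. By Theorem \ref{thm:tame}, the $L^{1/3}$ mean of $\norm{d_F}+t\Delta$ over $t\B$ is therefore $O(t^{1+\gamma})$.

If $\Delta\le\sigma/2$, then $e=\norm{\nabla F(\zb+h)^{-1}d_F}\le2\norm{d_F}/\sigma$. Otherwise $t\le2t\Delta/\sigma$. In either case,
\[
\min\{t,e\}\le2(\norm{d_F}+t\Delta)/\sigma.
\]
By (R2), the semialgebraic function $1/\sigma$ is finite almost everywhere. It satisfies a nontrivial polynomial equation whose coefficients are polynomials in $h$. If $a(h)$ is the leading coefficient, then $1/\sigma\le C/|a|$ almost everywhere on $\B$. A small negative power of a nonzero polynomial is locally integrable, so $\sigma^{-2\theta}$ is integrable on $\B$ for some $\theta\in(0,1/6]$. As $\sigma$ is homogeneous of degree zero, the Cauchy--Schwarz inequality yields
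\begin{equation}\label{eq:step}
[\min\{t,e\}]_{\theta,t\B}\le Ct^{1+\gamma}.
\end{equation}
Under the additional assumptions of the last assertion, $e\le C\norm{d_F}$. Then \eqref{eq:dF} and Theorem \ref{thm:full} (i) give \eqref{eq:step} with $\theta=1$ and $\gamma=\alpha$.

We turn to the iteration. By (R1) and \eqref{eq:calm}, there are $c\ge1$ and a neighbourhood of $\zb$ on which
\[
\norm{z-\zb}/c\le\norm{F(z)}\le c\norm{z-\zb}.
\]
The residuals $r_k$ do not increase. If $z_k$ lies in this neighbourhood, then $\norm{z_{k+1}-\zb}\le cr_0+\sqrt{r_0}$. For $z_0$ close to $\zb$, all iterates therefore remain in it.

If $r_k=0$, then $z_{k+1}=z_k=\zb$. Let $r_k>0$ and write $e_k=e(\hat z_k-\zb)$. If $ce_k\le r_k$, the trial point is accepted, provided $r_0$ is small, and $r_{k+1}\le ce_k$. Hence $r_{k+1}\le\min\{r_k,ce_k\}$ in every case. Given the past, $\hat z_k-\zb$ lies in $t\B$ with $t=(c+\rho)r_k$ and has density at most $Ct^{-n}$. Thus \eqref{eq:step} implies
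\[
\mathbb E(r_{k+1}^\theta\mid z_0,\dots,z_k)\le Cr_k^{(1+\gamma)\theta},
\]
which gives \eqref{eq:moment}.

If $Cr_0^{\gamma\theta}\le1/2$, then $\mathbb E\,r_k^\theta\le2^{-k}r_0^\theta$, and so $r_k\to0$ geometrically, almost surely. By Markov's inequality, the event $r_{k+1}>k^{2/\theta}r_k^{1+\gamma}$ has probability at most $C/k^2$. By the Borel--Cantelli lemma, it almost surely occurs only finitely often. Fix $m>2/(\theta\gamma)$ and put $s_k=k^mr_k$. Almost surely, $s_k\to0$ and $s_{k+1}\le s_k^{1+\gamma}$ for large $k$. Since $\norm{z_k-\zb}\le s_k$ for large $k$, the asserted rate follows.
\end{proof}

\begin{remark}
We add three comments on the assumptions and on the method.
\begin{enumerate}
\item For convex $D$ and small $\tau$, formula \eqref{eq:P0} expresses $F_0$ through the graphical derivative of $N_\Gamma$, which is computed in \cite{GM} for cone reducible sets. In this case, (R1) holds if and only if $F_0(h)\ne0$ for all $h\ne0$. Both (R1) and (R2) hold if the linearized equation $F_0(h)=b$ has finitely many solutions for each $b$. For (R1) this follows from homogeneity, and for (R2) from the constant rank theorem. No coderivative is needed.

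\item Suppose that $P$ is Lipschitz near $\zb$ and that $\nabla F(z)^{-1}$ is uniformly bounded, as is usually assumed for semismooth Newton methods. By \eqref{eq:jac} and \eqref{eq:dF}, $\sigma$ is then bounded away from zero almost everywhere. This gives (R2), and (R1) follows from $F_0(h)=\nabla F_0(h)h$. In Example \ref{ex:cycle}, the shifted method thus converges quadratically in expectation.

\item Each step needs projections onto $\Gamma$ and one Jacobian of $P$. For equality and inequality constraints, this Jacobian comes from a single linear system. Let $x=P(z)$, and take any set $J$ of active constraints with independent gradients and $z-x=\nabla g_J(x)^T\mu$. By \eqref{eq:L}, where $R$ may be taken arbitrarily large, for almost every $z$ near $\zb$ the vector $u=\nabla P(z)h$ is determined by
\[
\big(I+\nabla^2\skalp{\mu,g_J}(x)\big)u+\nabla g_J(x)^T\eta=h,\qquad\nabla g_J(x)u=0.
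\]
With probability one, the choice of $J$ and $\mu$ therefore does not affect the step \eqref{eq:newton}.
\end{enumerate}
\end{remark}

\section*{Final Remarks}

For polyhedral systems with $C^{2,1}$ data, metric subregularity suffices both for computing the graphical derivative in the convex case and, after averaging, for the second-order accuracy on which Newton methods rely. For second-order cone and semidefinite constraints, the same accuracy holds in a weaker mean under strict complementarity.

Some questions remain open. We do not know the best exponent in Theorem \ref{thm:tame}, nor whether the $L^1$ estimate holds in case (ii) of Theorem \ref{thm:full}. It would also be useful to know how inexactly the projections in \eqref{eq:newton} may be computed without lowering the order.

\end{document}
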